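# Sharp bounds for the normal approximation of the order-$m$ likelihood estimator of the mean from $m$-dependent normal random variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $m$-dependent data, Anastasiou (2017) bounded the Wasserstein distance to normality of the estimator that maximises the product of the conditional densities of each observation given its $m$ predecessors. We find the worst-case order of this distance for stationary normal data with unknown mean and known covariances, when the spectral density nowhere exceeds a fixed, sufficiently large multiple of its value at frequency zero. For large $m$ and sample size $n\ge 8m$, the order is $\min\{\sqrt{n/m},\,m/\sqrt n,\,m^2/n\}$. The estimator can therefore need order $m^2$ observations, whereas order $m$ suffices for the sample mean and for the exact maximum likelihood estimator. The main tool is a sharp lower bound for orthonormal polynomials on the circle whose weight is a trigonometric polynomial.

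*Key words*: Maximum likelihood estimator; dependent random variables; normal approximation; orthogonal polynomials; partial autocorrelation

## 1 Introduction

Finite-sample bounds for the normal approximation of the maximum likelihood estimator (MLE) from independent observations are given by Anastasiou and Reinert (2017) and Pinelis (2017). Anastasiou (2017) treats $m$-dependent observations. Since then, Janson, Pratelli and Rigo (2024) have refined the bounds for $m$-dependent sums, and Aronowitz and Bartroff (2026) have covered quasi-likelihood estimators with dependence within groups. These results do not determine how large the sample must be in terms of $m$. We settle this for the normal location model, which contains Anastasiou's example. The distance used is
$$d_W(F,G)=\sup\{|{\rm E}g(F)-{\rm E}g(G)|:\ g\text{ is 1-Lipschitz}\}.$$

Let $\hat\theta_{n,r}$ maximise
$$\prod_{i=1}^n f(X_i\mid X_{i-1},\dots,X_{\max\{i-r,1\}};\theta).\tag{1}$$
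Anastasiou takes $r=m$ and multiplies the estimation error by $\sqrt{n\,i_2}$, where $1/i_2=\lim n{\rm Var}(\hat\theta_{n,r})$. The product (1) is the joint density only for Markov sequences of order $r$. For correlated stationary normal $m$-dependent data, including his example, it is the approximate likelihood of Azzalini (1983) and Vecchia (1988). His proof applies to this approximate likelihood. For large $n$ it gives a model-dependent multiple of $m^2/\sqrt n$.

We consider stationary normal data with unknown mean, whose spectral density is at most $\Lambda$ times its value at zero. For $r=m$ and $n\ge\max\{m^2,8m\}$, the bound improves to $C_\Lambda m^2/n$. For large $\Lambda$ and $m$, it can be improved no further. In fact we find the worst-case order for all $n\ge4(m+r)$ whenever $r\ge m$ and $r/m$ is bounded. The required sample size is then of order
$$m^{1+2m/(m+r)}.$$

The link between estimating a mean and orthogonal polynomials is classical; see Grenander and Szegő (1958) and the survey by Ginovyan (2026), where the spectrum is fixed as $n$ grows. The closest analytic work concerns Steklov's problem (Aptekarev, Denisov and Tulyakov, 2016; Denisov, 2016). It shows how large an orthonormal polynomial can be when the degree of the weight is unrestricted. Here the question is how small the polynomial can be, and the degree of the weight determines the exponent. From those papers we borrow the use of power singularities, and the device of adding a Fejér–Riesz factor to its reversal. Bounding recurrence coefficients through a boundary argument is modelled on Poltoratski and Remling (2011).

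The notation is as follows. We write $z=e^{it}$ on the unit circle, and $\int$ without limits for the mean over the circle. Let $w(t)\not\equiv0$ be a nonnegative trigonometric polynomial of degree at most $m$, and put $(f,g)=\int f\bar g w$ and $\|f\|^2=(f,f)$. Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials with positive leading coefficients. For $m,r\ge1$ set
$$N=m+r,\qquad \mu=m/N,\qquad \zeta_0=e^{-1/N},\qquad \varphi=\varphi_r,\qquad \varphi^*(z)=z^r\overline{\varphi(1/\bar z)}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise. Parts (a)–(c) of the next lemma are standard (Simon, 2005, Chapters 1 and 2).

**Lemma 1.1.**

(a) *The zeros of $\varphi$ lie in the open unit disc, and $\varphi^*$ is orthogonal to $z,\dots,z^r$. Let $\alpha_r=-\varphi(0)/\varphi^*(0)$, the partial autocorrelation at lag $r$. The least squared norm $E_r$ of a monic polynomial of degree $r$ satisfies $E_r=(1-|\alpha_r|^2)E_{r-1}$.*

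(b) *We have*
$$K(z,\zeta):=\sum_{j<r}\varphi_j(z)\overline{\varphi_j(\zeta)}=\frac{\varphi^*(z)\overline{\varphi^*(\zeta)}-\varphi(z)\overline{\varphi(\zeta)}}{1-z\bar\zeta},$$
*and $K(\zeta,\zeta)=\max_{\deg f<r}|f(\zeta)|^2/\|f\|^2\ge\|w\|_\infty^{-1}\sum_{j<r}|\zeta|^{2j}$.*

(c) *For $|\lambda|=1$, the polynomial $B_\lambda=\varphi^*-\lambda\varphi$ has $r$ simple zeros, all on the circle.*

(d) *If $\deg f<r$, then $|f(1)|^2w(0)\le N\|f\|^2$.*

For (d), write $w=|h|^2$ with $\deg h\le m$ and apply the Cauchy–Schwarz inequality to the coefficients of $fh$. We also use the conjugate function formula
$${\rm Re}\,(F(1)-F(0))=\frac1{2\pi}\int_0^\pi{\rm Im}\,\big(F(e^{it})-F(e^{-it})\big)\cot\frac t2\,dt,\tag{2}$$
valid when $F$ is analytic in the disc and near $1$, with bounded imaginary part.

Section 2 gives the upper bound, and Section 3 constructs an example that attains it. Section 4 shows that the exponent $2$ is approached even by spectral densities that are bounded above and below.

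## 2 The general bound

The assumptions are:

**(G.1)** $(X_i)$ is a stationary normal sequence with unknown mean $\theta_0$ and known covariances $c_k$, where $c_0>0$ and $c_k=0$ for $|k|>m$.

**(G.2)** The spectral density $w(t)=\sum_k c_ke^{ikt}$ satisfies $\|w\|_\infty\le\Lambda w(0)$.

If the covariances are nonnegative, as in Anastasiou's example, (G.2) holds with $\Lambda=1$. Let $Z\sim{\rm N}(0,1)$ and
$$Z_{n,r}=\sqrt{n/w(0)}\,(\hat\theta_{n,r}-\theta_0),\qquad \Delta=\min\{n/N,\ N^{1+2\mu}/n\}.$$

**Theorem 2.1.** *Assume (G.1) and (G.2), and let $r\ge m$. Then $i_2=1/w(0)$, and for $n\ge4N$,*
$$d_W(Z_{n,r},Z)\le C_\Lambda\min\{\Delta,\sqrt\Delta\}.$$

The exponent comes from the following estimate. Its left-hand side is the spectral density of the autoregression of order $r$ that has the same covariances as $w$ up to lag $r$.

**Theorem 2.2.** *Let $w\not\equiv0$ be a nonnegative trigonometric polynomial of degree at most $m$, and let $r\ge m$. Then*
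$$|\varphi_r(z)|^{-2}\lesssim N^{\mu}\|w\|_\infty,\qquad |z|=1.$$

We first prove two lemmas, which hold for every $r\ge1$.

**Lemma 2.1.** *For $|\lambda|=1$ there is a polynomial $p_\lambda$ of degree at most $N$, divisible by $B_\lambda$, with $p_\lambda(0)=1+\lambda\alpha_r$ and ${\rm Re}\,p_\lambda=w|B_\lambda|^2/2$ on the circle. It satisfies*
$$(1-|\zeta|^{2r})\,|p_\lambda(\zeta)|\le2\|w\|_\infty|B_\lambda(\zeta)|^2,\qquad|\zeta|<1.\tag{3}$$
*If $B_\lambda(1)=0$, then*
$$|p_\lambda'(1)|=K(1,1)/|\varphi(1)|^2,\qquad |B_\lambda'(1)|^2=K(1,1)\,|p_\lambda'(1)|.\tag{4}$$

*Proof.* Let $A$ and $D$ be the parts of $w\overline{\varphi^*}$ and $w\bar\varphi$ with nonnegative frequencies. They are polynomials of degree at most $m$, and $D(0)=0$. Orthogonality and the relation $\overline{\varphi^*}=z^{-r}\varphi$ give
$$w\overline{\varphi^*}=A+z^{-r}\bar D,\qquad w\bar\varphi=D+z^{-r}\bar A.$$
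Hence $w|\varphi|^2=\varphi^*A+\overline{\varphi D}=\varphi D+\overline{\varphi^*A}$. The polynomial $\varphi^*A-\varphi D$ is thus real on the circle, and so it is constant. Its value at $0$ is $(\varphi^*(0),\varphi^*)=\|\varphi^*\|^2=1$.

Put $A_\lambda=A-\bar\lambda D$ and $p_\lambda=A_\lambda B_\lambda$, which has the stated value at $0$. On the circle,
$$w\overline{B_\lambda}=A_\lambda-\bar\lambda z^{-r}\overline{A_\lambda},\qquad\overline{B_\lambda}=-\bar\lambda z^{-r}B_\lambda.$$
Therefore $w|B_\lambda|^2=2{\rm Re}\,p_\lambda$, and ${\rm Re}\,p_\lambda>0$ in the disc. In particular no $A_\lambda$ vanishes in the disc. Since $D(0)=0$, it follows that $|D|<|A|$ there, and so ${\rm Re}(A_{-\lambda}/A_\lambda)>0$. Now
$$A_\lambda B_{-\lambda}+A_{-\lambda}B_\lambda=2(\varphi^*A-\varphi D)=2.\tag{5}$$
Dividing by $p_\lambda$ gives
$$\frac2{|p_\lambda(\zeta)|}\ge{\rm Re}\,\frac{B_{-\lambda}(\zeta)}{B_\lambda(\zeta)}=\frac{(1-|\zeta|^2)K(\zeta,\zeta)}{|B_\lambda(\zeta)|^2},$$
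and Lemma 1.1(b) yields (3).

If $B_\lambda(1)=0$, then $K(z,1)=\overline{\varphi^*(1)}B_\lambda(z)/(1-z)$, so $|B_\lambda'(1)|=K(1,1)/|\varphi(1)|$. By (5), $|A_\lambda(1)|=1/|\varphi(1)|$. These two identities give (4). ∎

**Lemma 2.2.** *Let $p$ be a polynomial of degree at most $N$ with positive real part in the disc. Let $\eta(t)=\arg p(e^{it})\in[-\pi/2,\pi/2]$ and $\delta=2\pi/N$. The zeros of $p$ on the circle are at least $\delta$ apart in angle. If $p(e^{is})=0$, then*
$$\pi/2\pm\eta(s\pm u)\le Nu/2,\qquad 0<u<\delta.$$

*Proof.* At a zero $z_0=e^{is}$, positivity of the real part forces the zero to be simple, with $z_0p'(z_0)<0$. Thus $\eta(s+)=-\pi/2$ and $\eta(s-)=\pi/2$. All zeros $z_j$ of $p$ have $|z_j|\ge1$, so away from them
$$\eta'(t)=\sum_j{\rm Re}\,\frac z{z-z_j}\le\frac N2.$$
Both assertions follow. ∎

We will also use the identity
$$\frac{|e^{-y}-e^{it}|^2}{|1-e^{it}|^2}=e^{-y}\Big(1+\frac{\sinh^2(y/2)}{\sin^2(t/2)}\Big).\tag{6}$$
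It implies that $|f(\zeta_0)|\lesssim|f(1)|$ for any polynomial $f$ whose zeros lie on the circle at distance $\gtrsim1/N$ from each other and from $1$.

*Proof of Theorem 2.2.* By rotation we may take $z=1$. Choose $\lambda$ with $B_\lambda(1)=0$ and omit this subscript. Let $e^{it_j}$, with $t_j\in(-\pi,\pi]$, be the other $r-1$ zeros of $B$. Put $\Sigma=\sum_j1/|t_j|$.

**Step 1: Upper bound for $|p'(1)|$.** Let $q=p/(1-z)$. Then $|q(0)|\le2$, $|q(1)|=|p'(1)|$, and $\arg q(e^{\pm it})=\eta(\pm t)\pm(\pi-t)/2$ for $0<t<\pi$. Apply (2) to $\log q$ and use $\cot(t/2)\le2/t$. Since $\sigma_\pm(t):=\pi/2\pm\eta(\pm t)$ lies in $[0,\pi]$, we obtain
$$\log\frac{|p'(1)|}2\le\frac1\pi\int_0^{2\pi}\frac{\sigma_+(t)+\sigma_-(t)}t\,dt.$$
By Lemma 2.2, $\sigma_+(t)\le Nt/2$ on $(0,\delta)$. Moreover, $\pi-\sigma_+$ has integral at least $\pi^2/N$ over each of the disjoint intervals $(t_j,t_j+\delta)$. Hence
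$$\frac1\pi\int_0^{2\pi}\frac{\sigma_+(t)}t\,dt\le1+\log N-\frac\pi N\sum_{t_j>0}\frac1{t_j+\delta}.$$
The $k$th positive $t_j$ is at least $k\delta$, so replacing $t_j+\delta$ by $t_j$ changes the sum by at most $1/\delta$. Treating $\sigma_-$ in the same way gives
$$\log|p'(1)|\le2\log N-\pi\Sigma/N+C.\tag{7}$$

**Step 2: Lower bound for $\Sigma$.** By (6),
$$\Pi(y):=\prod_j\Big(1+\frac{\sinh^2(y/2)}{\sin^2(t_j/2)}\Big)=\frac{e^{(r-1)y}|B(e^{-y})|^2}{(1-e^{-y})^2|B'(1)|^2}.$$
We have $\sinh(y/2)\le(y/2)e^{y^2/24}$ and $\int_0^\infty y^{-2}\log(1+y^2/b^2)\,dy=\pi/b$ for $b>0$. Since $1/|2\sin(t_j/2)|\le1/|t_j|+C$, it follows that
$$\int_0^1\frac{\log\Pi(y)}{y^2}\,dy\le\pi\Sigma+Cr.\tag{8}$$

For $|v|\ge1$ we have $|\zeta_0-v|\ge\zeta_0|1-v|$. Applying this to the zeros of $q$ gives $|p(\zeta_0)|\gtrsim|p'(1)|/N$. A function with positive real part satisfies $|p'/p|\le2/(1-|z|^2)$. Therefore
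$$|p(e^{-y})|\gtrsim|p'(1)|/(N^2y),\qquad 1/N\le y\le1.$$
Put $\Theta=\|w\|_\infty K(1,1)/r\ge1$. Since $2r\ge N$, (3) and (4) give
$$\Pi(y)\gtrsim\frac{e^{ry}}{\Theta\,(Ny)^3},\qquad 1/N\le y\le1.$$
Use this in (8) for $y\ge y_0:=\log(e\Theta)/N$, and use $\Pi\ge1$ for smaller $y$. The result is
$$\pi\Sigma\ge r\log(1/y_0)-CN,$$
which holds trivially if $y_0>1$. Now (7) gives $|p'(1)|\lesssim N^{1+\mu}\log(e\Theta)$. By (4),
$$|\varphi(1)|^{-2}\lesssim N^\mu\|w\|_\infty\frac{\log(e\Theta)}\Theta\le N^\mu\|w\|_\infty.\qquad∎$$

To return to the estimator, put
$$\gamma=\varphi_r(1)^2w(0),\qquad R={\rm Var}(Z_{n,r}).$$

**Lemma 2.3.** *Assume (G.1) and (G.2), and let $r\ge m$ and $n\ge4N$. Then $Z_{n,r}\sim{\rm N}(0,R)$, so that $d_W(Z_{n,r},Z)=\sqrt{2/\pi}\,|\sqrt R-1|$. Moreover,*
$$|R-1|\le C_\Lambda\frac{nN(1+\gamma)^2}{(N+n\gamma)^2}.\tag{9}$$
*If $\gamma$ is smaller than a positive constant depending only on $\Lambda$, then*
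$$R-1\ge c_\Lambda\frac{nN}{(N+n\gamma)^2}.\tag{10}$$

*Proof.* Since $w$ is even, the $\varphi_j$ have real coefficients. Put
$$a=\varphi(1),\qquad \ell=n-r,\qquad G_\ell=1+z+\dots+z^{\ell-1},\qquad \kappa=K(1,1)w(0).$$
Lemma 1.1 gives $N/(2\Lambda)\le\kappa\le N$.

Under the isometry $X_i-\theta_0\mapsto z^{i-1}$, the standardised residual of $X_i$ given its $j$ predecessors becomes $z^{i-1-j}\varphi_j$. Its derivative in $\theta$ is $-\varphi_j(1)$. Hence
$$\hat\theta_{n,r}-\theta_0=\frac S{K(1,1)+\ell a^2},$$
where the score $S$ is centred normal and corresponds to
$$K(z,1)+a\varphi G_\ell=\tfrac a2B_{-1}G_\ell+\tfrac12(1+z^\ell)K(z,1).$$
Here we used $(1-z)K(z,1)=aB_1$.

As $\ell\ge N$, comparison of frequencies gives
$$\|B_{-1}G_\ell\|^2=4\gamma(\ell-N)+\|B_{-1}G_N\|^2,\qquad \|(1+z^\ell)K(\cdot,1)\|^2=2K(1,1).$$
For the cross term, note that $G_\ell(1+z^{-\ell})=\sum_{j=-\ell}^{\ell-1}z^j$, while $B_{-1}\overline{K(\cdot,1)}w$ has frequencies in $[1-N,N]$. The mean of their product is therefore the value of the latter at $z=1$, namely $2a\kappa$. Altogether,
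$$w(0){\rm Var}(S)=(\ell-N)\gamma^2+\frac\kappa2+\gamma\kappa+\frac\gamma4\|B_{-1}G_N\|^2.$$

The zeros of $B_{-1}$ are $\delta$-separated and symmetric under conjugation, and $B_{-1}(1)=2a\ne0$. Thus $|B_{-1}(\zeta_0)|\lesssim|a|$ by (6). Also, $|G_N|^2$ is at most $CN$ times the Poisson kernel at $\zeta_0$. By (3),
$$\|B_{-1}G_N\|^2\lesssim N\,{\rm Re}\,p_{-1}(\zeta_0)\lesssim\Lambda N\gamma.$$
Since $R=nw(0){\rm Var}(S)/(\kappa+\ell\gamma)^2$, we conclude that
$$R-1=\frac{n\kappa/2-\kappa^2+O(\Lambda nN(\gamma+\gamma^2))}{(\kappa+\ell\gamma)^2}.$$
Both bounds follow, because $n\kappa/4\le n\kappa/2-\kappa^2\le nN/2$. ∎

*Proof of Theorem 2.1.* As $\gamma>0$, (9) gives $R\to1$, so $i_2=1/w(0)$. Theorem 2.2 gives $\gamma\gtrsim N^{-\mu}/\Lambda$. The right-hand side of (9) decreases in $\gamma$, and $nN/(N+nN^{-\mu})^2\asymp\Delta$. Hence $|R-1|\le C_\Lambda\Delta$. Finally, $|\sqrt R-1|\le\min\{|R-1|,|R-1|^{1/2}\}$. ∎

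The same lemmas give a counterpart, for partial autocorrelations, of the bounds of Davies, Pate and Frost (1974) on ordinary autocorrelations.

**Corollary 2.1.** *For a stationary $m$-dependent sequence with finite positive variance, and every $r\ge1$,*
$$|\alpha_r|\le\sin\frac{\pi m}{2(m+r)}.$$

*Proof.* Apply Lemma 2.2 to $p_\lambda$. The mean of $\eta$ is nonpositive on each of the $r$ disjoint arcs of length $\delta$ that follow the zeros of $B_\lambda$. Hence $\arg(1+\lambda\alpha_r)=\int\eta\le\frac\pi2(1-r/N)$. The maximum of the left-hand side over $\lambda$ is $\arcsin|\alpha_r|$. ∎

For $r=m$ the bound is $1/\sqrt2$. Lemma 4.1 shows that no smaller constant works for all $m$.

**Remark 2.1.** In this model the last two terms of the bound in Theorem 2.1 of Anastasiou (2017) vanish. The first three are of order $m^2\gamma^{-3/2}/\sqrt n$ as $n\to\infty$, and the fourth equals $|\sqrt R-1|$. Thus only the fourth term is needed here, and our results determine its worst-case size.

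**Remark 2.2.** Under (G.1) and (G.2), with $n>m$ and the same scaling, the sample mean and the exact MLE are both within $\Lambda m/n$ of $Z$. Indeed,
$${\rm Var}\Big(\sum_{i\le n}X_i\Big)=(n-m)w(0)+\|G_m\|^2\le(n+\Lambda m)w(0).$$
The variance $1/\sum_{j<n}\varphi_j(1)^2$ of the exact MLE is at most that of the sample mean. By Lemma 1.1(b) and (d), it is at least $w(0)/(n+m)$.

## 3 Example: $m$-dependent normal random variables that attain the bound

**Theorem 3.1.** *For each $L\ge1$ there are positive constants $\Lambda,C,c,m_0$ with the following property. If $m\ge m_0$ and $m\le r\le Lm$, there is a sequence satisfying (G.1) and (G.2) for which $\gamma\le CN^{-\mu}$ and*
$$d_W(Z_{n,r},Z)\ge c\min\{\Delta,\sqrt\Delta\}\qquad\text{for all }n\ge4N.$$

**Remark 3.1.** Theorems 2.1 and 2.2 are therefore sharp in this range. For $r=m$ and $n\asymp m^{3/2}$, the estimator in this example has variance of order $\sqrt m$ times that of the sample mean.

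Two lemmas are needed. Let $\mathcal V={\rm span}(z,\dots,z^{r-1})$ and $\langle t\rangle=2+N\,{\rm dist}(t,2\pi\mathbb Z)$.

**Lemma 3.1.** *Let $w$ be even, and let $P$ be monic of degree $r$ with $P(0)=1$. Suppose that $|(v,P)|\le\varepsilon\|v\|$ for all $v\in\mathcal V$, where $\varepsilon<\|P\|$. Then*
$$\sqrt\gamma\le\frac{|P(1)|\sqrt{w(0)}+\varepsilon\sqrt N}{\|P\|-\varepsilon}.$$

*Proof.* The projection $v_0$ of $P$ on $\mathcal V$ has norm at most $\varepsilon$. The polynomial $P-v_0$ lies in ${\rm span}(\varphi,\varphi^*)$ and has equal constant and leading coefficients. It therefore equals $b(\varphi+\varphi^*)$, where $2|b|\ge\|P\|-\varepsilon$. Evaluate at $1$ and apply Lemma 1.1(d) to $v_0$. ∎

**Lemma 3.2.** *Let $F$ be analytic in the disc with bounded imaginary part. Suppose that the boundary values $f$ of ${\rm Im}\,F$ satisfy $|f(t)|\le\omega(\langle t\rangle)$, where $\omega(x)$ is $1$, $\log x$ or $\sqrt x$. Then*
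$$|F(\zeta_0e^{it})-F(\zeta_0)|\lesssim\omega(\langle t\rangle)\log\langle t\rangle.$$
*If $f$ is also $N$-Lipschitz, the same holds with $\zeta_0$ replaced by $1$.*

*Proof.* The Schwarz formula gives
$$|F(\zeta)-F(\zeta')|\le\frac1\pi\int_{-\pi}^\pi\frac{|\zeta-\zeta'|\,|f(s)|}{|e^{is}-\zeta||e^{is}-\zeta'|}\,ds.$$
For $\zeta=\zeta_0e^{it}$ and $\zeta'=\zeta_0$, the kernel is $\lesssim N\langle t\rangle/(\langle s\rangle\langle s-t\rangle)$. Integration gives the first claim.

For the second, subtract the constant $f(t)$ from $f$ and take $\zeta=e^{it}$ and $\zeta'=\zeta_0e^{it}$. Use the Lipschitz bound when $|s-t|\le1/N$, and $|f(s)-f(t)|\lesssim\omega(\langle t\rangle)\langle s-t\rangle^{1/2}$ otherwise. This gives $|F(e^{it})-F(\zeta_0e^{it})|\lesssim\omega(\langle t\rangle)$. ∎

For a fixed even $b\ge2$ and large $N$, we use an even trigonometric polynomial $M$ of degree less than $N/2$ with
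$$\int M=1,\qquad M(t)\asymp N\langle t\rangle^{-b},\qquad|M'|\lesssim NM,\qquad|M''|\lesssim N^2M,\tag{11}$$
where the constants depend on $b$. To obtain it, convolve $(1+N^2\sin^2(t/2))^{-b/2}$ with $|G_k|^{2b}$, where $k=\lfloor N/(2b)\rfloor$, and normalise.

*Proof of Theorem 3.1.* Constants may now depend on $L$. By (10), it suffices to find an even $w\ge0$ of degree at most $m$ with $0<\|w\|_\infty\lesssim w(0)$ and $\gamma\lesssim N^{-\mu}$. We may assume that $m$ is even, since replacing $m$ by $m-1$ and $L$ by $2L$ changes $N^\mu$ by a bounded factor.

We construct a polynomial $Q$ with $N$ zeros on the circle and factor it as $Q=Ph$. The weight will be $|h|^2$, and $P$ will be used in Lemma 3.1.

**Step 1: A function that is small at $1$.** Put $\tau=r/N=1-\mu$. On $[0,\pi]$ use the coordinate $x=Nt/(2\pi)$. Let $J=\lfloor\sqrt{N/2}\rfloor$, and let $j_0$ be a large constant. For $j_0\le j<J$ define the $x$-intervals
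$$I_j=[\,j^2,\ j^2+2\tau j+j^{3/4}\,],\qquad\Gamma_j=[\,j^2+2\tau j+2j^{3/4},\ (j+1)^2-j^{3/4}\,].$$
Let $\xi(t)=\max\{0,1-{\rm dist}(x,\bigcup_j\Gamma_j)\}$, extended to an odd $2\pi$-periodic function. Define $u$ in the disc by $\log u(0)=0$ and by letting ${\rm Im}\log u$ be the Poisson integral of $-\pi\xi/2$. On the circle, ${\rm Re}\,u$ is even and nonnegative with mean $1$. By (2),
$$\log u(1)=-\int_0^\pi\xi(t)\frac{dt}t+O(1)=-\sum_{j_0\le j<J}\frac{2\mu j+O(j^{3/4})}{j^2}+O(1)=-\mu\log N+O(1).$$
After a rotation, Lemma 3.2 gives $|u(e^{it})/u(e^{is})|\le\langle t-s\rangle^{C_0}$ with an absolute constant $C_0$.

Let $\rho=M*{\rm Re}\,u>0$. Its conjugate function is $\tilde\rho=M*{\rm Im}\,u$. If $x\in I_j$, then $u$ is real and positive within $x$-distance $cj^{3/4}\asymp\langle t\rangle^{3/8}$ of this point. Hence
$$\rho(t)\gtrsim|u(e^{it})|,\qquad|\tilde\rho(t)|\lesssim|u(e^{it})|\,\langle t\rangle^{-3(b-C_0-1)/8}.$$
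Taking $b$ to be a large absolute constant, we obtain
$$\rho(0)\lesssim N^{-\mu},\qquad\frac{\tilde\rho(t)^2}{\rho(t)}\lesssim N^{-\mu}\langle t\rangle^{-2}\quad\text{on }\bigcup_jI_j.\tag{12}$$

**Step 2: The polynomial $Q$.** Write $\rho=|Y|^2$, where $Y$ has real coefficients, degree less than $N/2$, no zeros in the closed disc, and $Y(0)>0$. Put $\psi(t)=Nt/2-\arg Y(e^{it})$. We claim that
$$\psi(t)=Nt/2+O(\log^2\langle t\rangle),\qquad N/4\le\psi'\lesssim N,\tag{13}$$
with constants independent of $j_0$.

By (11), the function $f=\log\rho$ satisfies $|f'|\lesssim N$, $|f''|\lesssim N^2$ and $|f(t)-f(s)|\lesssim\log\langle t-s\rangle$. The first claim follows from Lemma 3.2, applied to a constant multiple of $i\log(Y/Y(1))$. As in Lemma 2.2, $(\arg Y)'\le\frac12\deg Y$, so $\psi'\ge N/4$. Finally,
$$2(\arg Y)'(t)=\frac1{2\pi}\int_{-\pi}^\pi\frac{2f(t)-f(t+s)-f(t-s)}{4\sin^2(s/2)}\,ds=O(N).$$

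Define $Q(z)=Y(z)+z^NY(1/z)$. On the circle, $Q=2e^{iNt/2}\sqrt\rho\cos\psi$. Thus $Q$ has $N$ simple zeros there, at distance $\gtrsim1/N$ from each other and from $1$. The number of them with angle in $(0,t]$ is $x+O(\log^2\langle t\rangle)$.

Also $|Q|^2=2\rho+2\rho\cos2\psi$, and $\rho e^{2i\psi}=z^NY(1/z)^2$ is a polynomial vanishing at $0$. Hence $\int|Q|^2=2$, and the conjugate function of $|Q|^2$ is $2\tilde\rho+2\rho\sin2\psi$. At every zero of $Q$ this equals $2\tilde\rho$.

**Step 3: Dividing the zeros.** Let $V(z)=(N(1-z))^{3/4}$ and $T(x)=\tau x-\pi^{-1}{\rm Im}\,V(e^{it})$. Then $T(N/2)=r/2$ and $T'(x)=\tau+O(x^{-1/4})$. The interval $I_j$ contains $2\tau j+j^{3/4}+O(\log^2j)$ zeros of $Q$. For $j_0$ large enough, we can select
$$\lfloor T((j+1)^2)\rfloor-\lfloor T(j^2)\rfloor=2\tau j+O(j^{1/2})$$
of them and leave at least $j^{3/4}/2$ unused. The total selected lies between $\lfloor r/2\rfloor-O(\sqrt N)$ and $\lfloor r/2\rfloor$. Bring it up to $\lfloor r/2\rfloor$ with unused zeros from the $I_j$ with $j\ge J/2$.

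Let $P$ be the monic polynomial with these zeros, their conjugates and, if $r$ is odd, the zero $-1$. In the last case $N$ is odd, so $Q(-1)=0$. Then $\deg P=r$ and $P(0)=1$. The polynomial $h=Q/P$ has real coefficients and degree $m$. Set $w=|h|^2$.

For $0<t<\pi$, the number of zeros of $P$ with angle in $(0,t]$ is $\nu(t)=T(x)+O(\langle t\rangle^{1/2})$. For the branch of the argument that vanishes at the origin,
$$\arg P(e^{it})=rt/2-\pi\nu(t)={\rm Im}\,V(e^{it})+O(\langle t\rangle^{1/2}).$$
In the same way, $\arg Q(e^{it})=O(\log^2\langle t\rangle)$. Lemma 3.2, applied to $\log h+V$, gives
$$\log\Big|\frac{h(\zeta_0e^{it})}{h(\zeta_0)}\Big|\le V(\zeta_0)-{\rm Re}\,V(\zeta_0e^{it})+C\langle t\rangle^{1/2}\log\langle t\rangle.$$
This is bounded above, because $V(\zeta_0)\le1$ and ${\rm Re}\,V(\zeta_0e^{it})\gtrsim\langle t\rangle^{3/4}$. Since the zeros of $h$ lie on the circle, $|h(e^{it})|\le\zeta_0^{-m}|h(\zeta_0e^{it})|$. By (6), $|h(\zeta_0)|\lesssim|h(1)|$. Hence $\|w\|_\infty\lesssim w(0)$.

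**Step 4: Bound for $\gamma$.** Let $z_k=e^{it_k}$ be the zeros of $P$, and let $v\in\mathcal V$. Since $v/P$ vanishes at $0$ and at $\infty$, partial fractions give
$$\frac vP=\sum_kb_k\frac{z+z_k}{z-z_k}=i\sum_kb_k\cot\frac{t_k-t}2,\qquad b_k=\frac{(vh)(z_k)}{2z_kQ'(z_k)}.$$
By Step 2,
$$(v,P)=\int\frac vP|Q|^2=2i\sum_kb_k\tilde\rho(t_k).$$
By (13), $|Q'(z_k)|\ge N\sqrt{\rho(t_k)}/2$.

The large sieve inequality (Montgomery, 1978) states that $\sum_k|g(z_k)|^2\lesssim N\int|g|^2$ when $\deg g\le N$ and the points $z_k$ of the circle are $\gtrsim1/N$ apart. Apply it to $g=vh$. Together with (12), symmetry and $\tilde\rho(\pi)=0$, it gives
$$|(v,P)|\le\frac2N\Big(\sum_k|(vh)(z_k)|^2\Big)^{1/2}\Big(\sum_k\frac{\tilde\rho(t_k)^2}{\rho(t_k)}\Big)^{1/2}\lesssim N^{-(1+\mu)/2}\|v\|.$$
Finally, $\|P\|^2=2$ and $P(1)^2w(0)=4\rho(0)\lesssim N^{-\mu}$. Lemma 3.1 yields $\gamma\lesssim N^{-\mu}$. ∎

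## 4 Example: spectral densities bounded above and below

The weight in Section 3 has zeros. The next result shows that nearly the same loss occurs when the covariance matrices have bounded condition number.

**Theorem 4.1.** *For each $\beta\in(0,1/4)$ there are positive constants $\Lambda,c,m_0$ such that, for $m\ge m_0$, some sequence satisfying (G.1) has $1\le w\le\Lambda$ and*
$$d_W(Z_{n,m},Z)\ge c\,m^{1+4\beta}/n\qquad\text{for all }n\ge m^2.$$

**Lemma 4.1.** *For $\beta\in(0,1/4)$ there are $k\ge2$ and an even, strictly positive trigonometric polynomial $W$ of degree less than $k$ whose partial autocorrelation satisfies $|\alpha_k|>\sin\pi\beta$.*

*Proof.* Let $d$ be odd, $j\ge2$ and $q=2d+j$. Let $h$ be the monic polynomial whose zeros are the $d$ roots of $z^q=1$ nearest to $1$, and put $H=(z^q-1)/h$. For the weight $|h|^2$ we have $E_{d+j}\le\|H\|^2=2$.

If $\Phi$ and $U$ are monic of degrees $d$ and $j-1$, Lagrange interpolation gives
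$$1=\sum_{H(\omega)=0}\frac{\Phi(\omega)U(\omega)}{H'(\omega)}=\frac1q\sum_{H(\omega)=0}\omega\,(h\Phi U)(\omega)\le\|\Phi\|\max_{H(\omega)=0}|U(\omega)|.$$
The last step uses the Cauchy–Schwarz inequality and the discrete Parseval identity, which applies because $\deg h\Phi<q$. Consequently,
$$\prod_{k=d+1}^{d+j}(1-\alpha_k^2)=\frac{E_{d+j}}{E_d}\le2\max_{H(\omega)=0}|U(\omega)|^2.$$
A half circle has Chebyshev constant $1/\sqrt2$ (Ransford, 1995, Chapter 5). For large $j$ we can therefore choose $U$ with $2|U|^2<(\cos\pi\beta)^{2j}$ on the closed left half circle. As $d\to\infty$, the zeros of $H$ approach this set. Some $k>d$ then has $|\alpha_k|>\sin\pi\beta$. Adding a small positive constant to $|h|^2$ preserves the inequality. ∎

*Proof of Theorem 4.1.* Here $r=m$, and constants may depend on $\beta$. By (10), and since $\gamma$ is invariant under scaling of $w$, it suffices to find an even $w\asymp1$ of degree at most $m$ with $\gamma\lesssim m^{-2\beta}$.

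**Step 1: A modulated weight.** Take $W$ and $k$ from Lemma 4.1, and put $\alpha=\alpha_k$ and $E=E_{k-1}$ for this weight. For $|\lambda|=1$, let $F_\lambda=1+\dots+\lambda z^k$ be orthogonal to $z,\dots,z^{k-1}$ with respect to $W$. It is affine in $\lambda$. The Fourier coefficients of $WF_\lambda$ vanish at $1,\dots,k-1$. At $0$ and $k$ they are $E(1+\alpha\lambda)$ and $E\lambda(1+\alpha\bar\lambda)$, because the residuals of $1$ and $z^k$ have squared norm $E$ and inner product $\alpha E$.

Since $\pi\beta<\arcsin|\alpha|$, there is a smooth function $\vartheta$ on $[0,2\pi]$, odd about $\pi$, such that $\lambda(t)=(-1)^me^{-i\vartheta(t)}$ satisfies $\arg(1+\alpha\lambda(t))=\beta(\pi-t)$. On $[0,2\pi]$ put
$$s(t)=\frac{(m-\beta)(t-\pi)+\vartheta(t)}k,\qquad w_0=\frac{W(s)}{|1+\alpha\lambda|},\qquad f=(1-z)^\beta F_\lambda(e^{is}).$$
Extend $w_0$ and $f$ periodically. Then $w_0$ is even and $w_0\asymp1$.

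We have $\lambda e^{iks}=z^me^{i\beta(\pi-t)}$ and $(1-z)^\beta e^{i\beta(\pi-t)}=(1-\bar z)^\beta$. Hence, on $[0,2\pi]$,
$$f=(1-z)^\beta+z^m(1-\bar z)^\beta+\sum_{0<j<k}g_j(t)e^{ijmt/k},$$
$$w_0f=E(1-\bar z)^\beta+Ez^m(1-z)^\beta+\sum_{j\notin[0,k]}g_j(t)e^{ijmt/k}.$$
The sums are finite. Each $g_j$ is $\sin^\beta(t/2)$ times a smooth function whose derivatives are bounded uniformly in $m$. Its Fourier transform over $[0,2\pi]$ is therefore $O((1+|\nu|)^{-1-\beta})$ at every real frequency $\nu$. The same holds for $(1-z)^\beta$. It follows that:

- $\hat f(\nu)=O((m+|\nu|)^{-1-\beta})$ for integers $\nu\notin[0,m]$;
- $\hat f(0)$ and $\hat f(m)$ equal $1+O(m^{-1-\beta})$;
- the coefficients of $w_0f$ at $1,\dots,m-1$ are $O(m^{-1-\beta})$.

Let $P=1+z^m+\sum_{0<\nu<m}\hat f(\nu)z^\nu$. The function $f$ is continuous and vanishes at $t=0$, and its Fourier series converges absolutely. Thus
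$$|P(1)|\lesssim m^{-\beta},\qquad\int|P-f|^2\lesssim m^{-1-2\beta}.\tag{14}$$

**Step 2: A polynomial weight.** Let $\chi$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-1+1/k,1-1/k]$ and vanishes outside $[-1,1]$. The convolution $w_1$ of $w_0$ with $m\chi(m\,\cdot)$ on $\mathbb R$ is an even trigonometric polynomial of degree at most $m$.

On $(0,2\pi)$, the function $w_0$ is a sum of uniformly smooth factors times $e^{ijmt/k}$ with $|j|<k$, and the convolution reproduces these exponentials. Freezing the smooth factors at $t$ changes $w_0(t-y)$ by $O(|y|)$ if $t-y\in(0,2\pi)$, and by $O(1)$ otherwise. Hence $|w_1-w_0|\lesssim\langle t\rangle^{-1}$.

Take $M$ from (11) with $b=2$, and put $w=w_1+C_1M/N$. The function $w_1$ is bounded below by a positive constant once $\langle t\rangle$ exceeds a constant. A sufficiently large constant $C_1$ therefore gives
$$w\asymp1,\qquad|w-w_0|\lesssim\langle t\rangle^{-1}.$$
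Since $|f(t)|\lesssim|t|^\beta$ on $[-\pi,\pi]$, (14) yields
$$\int|wP-w_0f|^2\lesssim m^{-1-2\beta}+\int_0^\pi\frac{t^{2\beta}}{\langle t\rangle^2}\,dt\lesssim m^{-1-2\beta}.$$
Combining this with the bound on the coefficients of $w_0f$, we get $|(v,P)|\lesssim m^{-1/2-\beta}\|v\|$ for $v\in\mathcal V$. As $\|P\|\gtrsim1$, Lemma 3.1 gives $\gamma\lesssim m^{-2\beta}$. ∎

***Remarks.*** The lower bounds restrict every general bound for the maximiser of (1) that covers normal location models. The upper bound is proved only for these models, and its constant has not been computed. Longer conditioning sets remove most of the loss: if $r\ge\max\{m,m\log m\}$, then $N^\mu$ is bounded, and Theorem 2.1 gives $C_\Lambda r/n$ for $n\ge4N$. We have not determined the exact exponent under $1\le w\le\Lambda$ for a given $\Lambda$, nor for nonnegative covariances.
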